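\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Geometry in dense random graphs can be hidden\\ in nearly linear dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Place $n$ i.i.d.\ points on the sphere $\Sph^{d-1}$ and join the pairs that lie within a given distance. When the points are uniform and the edge density $p\in(0,1)$ is fixed, Bubeck, Ding, Eldan and R\'acz showed that this graph can be told apart from the Erd\H{o}s--R\'enyi graph $G(n,p)$ up to dimension $n^3$. We determine, up to logarithmic factors, how much of this guarantee survives when the law of the points is arbitrary. For every fixed $p$ we construct a distribution on the sphere in dimension $n(\log n)^{C_p}$ whose geometric graph is within $o(1)$ of $G(n,p)$ in total variation. No test succeeds against this alternative, even one that knows the distribution. A classical counting argument detects every distribution in dimension at most $c_pn$, so the distribution-free detection boundary is $d=n^{1+o(1)}$. The construction iterates an operation which multiplies the dimension, and the number of vertices that it can hide, by comparable factors. We also observe that signed four-cycles give an efficient distribution-free test when $d=o(n^{2/3})$.
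\end{abstract}

\section{Introduction}

Latent space models explain the edges of a network by unobserved positions of its vertices. Before fitting such a model, one would like to check that the network carries some trace of these positions. The existing theory for this check assumes that the positions follow a convenient law, typically uniform or Gaussian. There is rarely a reason to believe such an assumption. In this paper we ask in which dimensions geometry can be detected without it.

\medskip

Under the null hypothesis, the edges of a graph $G$ on the vertex set $[n]$ are independent and have probability $p$:
\[
H_0: G\sim G(n,p).
\]
We work in the dense regime throughout: $p\in(0,1)$ is fixed and $n\to\infty$. To describe the alternative, take a probability measure $\mu$ on $\Sph^{d-1}$ and a threshold $t\in\R$. Draw $X_1,\dots,X_n$ independently from $\mu$, and join distinct vertices $i,j$ exactly when $\langle X_i,X_j\rangle\ge t$. We call this graph $G(n,\mu,t)$, and we consider
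\[
H_1: G\sim G(n,\mu,t)\quad\text{for some $\mu$ on $\Sph^{d-1}$ and some $t$.}
\]
The familiar model $G(n,p,d)$ is the case where $\mu$ is uniform and $t=t_{p,d}$ is chosen to give edge probability $p$. Bubeck, Ding, Eldan and R\'acz~\cite{BDER} proved that the signed triangle count detects $G(n,p,d)$ when $d\ll n^3$, and that no test does so when $d\gg n^3$.

\medskip

Two quite different things can give away a geometric graph. When $d$ is below a small multiple of $n$, a typical sample of $G(n,p)$ cannot be realized in $\Sph^{d-1}$ at all. When $d\ge n$, every graph on $n$ vertices can be realized, and one must rely instead on the correlations between edges that arise because the points are drawn independently. For the uniform law these correlations remain visible all the way from $d=n$ to $d=n^3$. Some correlation is unavoidable for every law, as Lemma~\ref{lem:c4} below shows. One might therefore expect independence to be worth a polynomial factor in the dimension, whatever $\mu$ is.

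\medskip

Our main result is that it is worth at most a polylogarithmic factor. There is a single distribution in dimension $n(\log n)^{O(1)}$ from which $n$ vertices can sample their positions, with no coordination, so that the resulting geometric graph is asymptotically $G(n,p)$.

\subsection{Related work}

The loss of geometry in high dimension was discovered by Devroye, Gy\"orgy, Lugosi and Udina~\cite{DGLU}, and its location in the dense regime was found in~\cite{BDER}. For the uniform law, later work has treated sparse graphs~\cite{LMSY,DMSWX,HMS} and the critical window~\cite{MW}.

The results closest to ours are those that change the law of the points. Bubeck and Ganguly~\cite{BG} showed that Gram matrices of vectors with i.i.d.\ log-concave coordinates become Gaussian at $d=n^3$, up to logarithms. For Gaussian points whose covariance has eigenvalues $\alpha\in\R^d$, Eldan and Mikulincer~\cite{EM} and Brennan, Bresler and Huang~\cite{BBH} located the transition at $n^3\asymp(\|\alpha\|_2/\|\alpha\|_3)^6$. The right hand side is at most $d$, so anisotropy never helps Gaussian points to hide. We know of no earlier i.i.d.\ latent distribution in dimension $o(n^3)$ whose Euclidean threshold graph was shown to approach a dense $G(n,p)$.

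\medskip

Smaller thresholds are known when the \emph{connection rule} is changed. Bangachev and Bresler~\cite{BB} proved indistinguishability for $d\gg n^2$ when the inner product is replaced by an indefinite form. On the hypercube they proved it from about $n^{3/2}$ for even rules, and from $n\log n$ for a randomly chosen Cayley rule. None of these is a Euclidean distance threshold. For example, the natural way to turn the even rule $|\langle x,y\rangle|\ge t$ into one is to pass to $x\otimes x$, which brings the dimension back to $n^3$. Soft rules, where edges remain random given the positions, can have sublinear thresholds~\cite{MWX,HL}. In our setting the graph is a deterministic function of the positions, and only $\mu$ and $t$ are at our disposal.

\medskip

Our arguments borrow from several places. The use of Warren's theorem~\cite{Warren} to count geometric graphs is classical; see~\cite{RRS} and the related argument in~\cite{AFR}. Our efficient test rests on Forster's method for sign-rank~\cite{Forster}. In Lemma~\ref{lem:dim} a quadratic exponent singles out one term of a sum. This device appears in Strassen's degeneration of the matrix multiplication tensor~\cite{Strassen}, and we claim no novelty for it. It also yields the order of the sign-rank of Sylvester--Hadamard matrices, which is the subject of a recent preprint that we know only through the bibliography of~\cite{PP}. Finally, Lemma~\ref{lem:cluster} is a standard estimate of Koteck\'y--Preiss type~\cite{KP}. What is new here is the recursive random construction, and the proof that its error does not grow from one level to the next.

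\subsection{Contributions and organization of the paper}

The following theorem collects our results.

\begin{theorem}\label{th:main}
For every fixed $p\in(0,1)$ there are constants $C_p,c_p>0$ such that the following hold as $n\to\infty$.
\begin{enumerate}[(a)]
\item If $d\ge n(\log n)^{C_p}$, then there are probability measures $\mu_n$ on $\Sph^{d-1}$ such that
\[
\TV\left(G(n,p),G(n,\mu_n,0)\right)\to0 .
\]
\item If $d\le c_pn$, then one test distinguishes $G(n,p)$ from all $G(n,\mu,t)$ with $\mu$ on $\Sph^{d-1}$. In particular,
\[
\inf_{\mu,t}\TV\left(G(n,p),G(n,\mu,t)\right)\to1 .
\]
\item If $d/n^{2/3}\to0$, then there is such a test which runs in polynomial time.
\end{enumerate}
\end{theorem}

Parts (a) and (b) place the detection boundary at $d=n^{1+o(1)}$, whether or not the statistician is told $\mu$. Part (a) is the main contribution. The other two parts are short applications of known tools, included to show where part (a) stands. We prove (a) in the following more precise form.

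\begin{theorem}\label{th:LB}
Fix $p\in(0,1)$ and let $n$ be large enough. For every $d\ge n(\log n)^{C_p}$ and every $t\in[0,1)$ there is a probability measure $\mu$ on $\Sph^{d-1}$ with
\[
\TV\left(G(n,p),G(n,\mu,t)\right)=O\left(1/\log n\right).
\]
The implied constant depends only on $p$. For $p\ge1/2$ one may take $C_p=32$.
\end{theorem}

For $p\le1/2$ the theorem allows $t=t_{p,d}$. The sphere and the connection rule are then exactly those of $G(n,p,d)$, and only the law of the points has changed. We have not tried to optimize $C_p$.

\medskip

Here is the idea of the proof. Suppose that some latent distribution looks Erd\H{o}s--R\'enyi on $k$ vertices. Give every vertex a random label in $[q]$, together with $q$ independent latent points. When a vertex meets a vertex with label $b$, it uses its $b$-th point. A graph on about $qk$ vertices then breaks into about $q^2$ independent blocks, one for each pair of labels, and every block is small enough to look Erd\H{o}s--R\'enyi.

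There are two difficulties. First, giving each block its own coordinates would multiply the dimension by about $q^2$. In Section~\ref{sec:kernels} we show that the blocks $\{a,b\}$ with the same sum $a+b$ can share their coordinates, which reduces the factor to $2q-1$. Second, if the labels were revealed, then the errors of the blocks would add up. In Section~\ref{sec:LB} we show that hiding the labels fully compensates for this, provided that $q$ is at most a small power of $k$. We can therefore go from $\log n$ vertices to $n$ vertices in $O(\log\log n)$ steps. Each step costs only a constant factor in the ratio of dimension to vertices.

\medskip

Part (b) is a consequence of the next statement, which is proved in Section~\ref{sec:count}.

\begin{theorem}\label{th:count}
Fix $p\in(0,1)$. Let $\mathcal G_{n,d}$ be the set of graphs on $[n]$ that are obtained by thresholding the inner products of $n$ vectors in $\R^d$. There is $c_p>0$ such that $\P(G(n,p)\in\mathcal G_{n,d})\le e^{-c_pn^2}$ for all large $n$ and all $d\le c_pn$.
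\end{theorem}

For part (c), let $A$ be the adjacency matrix of $G$ and write $(n)_v=n(n-1)\cdots(n-v+1)$. We use the four-cycle analogue of the signed triangle count,
\[
\tau_4(G):=\frac1{(n)_4}\sum_{i,j,k,l\text{ distinct}}(A_{ij}-p)(A_{jk}-p)(A_{kl}-p)(A_{li}-p).
\]
Throughout the paper $\rho:=\min\{p,1-p\}$, and implied constants may depend on $p$. The following is proved in Section~\ref{sec:c4}.

\begin{theorem}\label{th:c4}
Fix $p\in(0,1)$ and suppose that $d/n^{2/3}\to0$. The test that rejects $H_0$ when $\tau_4(G)\ge\frac12\rho^4(d+1)^{-3}$ has both error probabilities tending to zero, uniformly over $\mu$ on $\Sph^{d-1}$ and $t\in\R$.
\end{theorem}

Our results leave two gaps open.

\begin{question}
Does Theorem~\ref{th:main}(a) hold whenever $d/n\to\infty$? Is there a polynomial time test that works for all $\mu$ when $n^{2/3}\ll d\ll n$?
\end{question}

\section{Estimates for the dimension of a split kernel}\label{sec:kernels}

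It is convenient to build the graph on an abstract space first, and to move it to the sphere at the end. A \emph{kernel} is a symmetric measurable function $W:\Omega\times\Omega\to\{0,1\}$ on a probability space $(\Omega,\nu)$. It defines the random graph $G(n,W)$ with adjacency variables $W(X_i,X_j)$, where the $X_i$ are i.i.d.\ with law $\nu$. We say that $W$ has \emph{dimension at most $d$} if for every $\gamma>0$ there is a measurable map $u:\Omega\to\R^d$ such that
\begin{equation}\label{eq:dim}
\P\Bigl(\bigl(2W(X_1,X_2)-1\bigr)\,\langle u(X_1),u(X_2)\rangle\le0\Bigr)\le\gamma .
\end{equation}

The \emph{$q$-splitting} of $W$ is a kernel $W^{[q]}$ on $[q]\times\Omega^q$, where $[q]$ carries the uniform measure and $\Omega^q$ carries $\nu^{\otimes q}$. For $x=(a;x^1,\dots,x^q)$ and $y=(b;y^1,\dots,y^q)$ it is given by
\[
W^{[q]}(x,y):=W(x^b,y^a).
\]
We call $a$ the \emph{label} of $x$.

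\begin{lemma}\label{lem:dim}
If $W$ has dimension at most $d$, then $W^{[q]}$ has dimension at most $(2q-1)d$.
\end{lemma}

\begin{proof}
Let $u$ satisfy~\eqref{eq:dim} for $W$ with $\gamma/2$ in place of $\gamma$, and let $\lambda>0$. For $x=(a;x^1,\dots,x^q)$ define $u_\lambda(x)\in(\R^d)^{2q-1}$, with components indexed by $i\in\{2,\dots,2q\}$, by
\[
u_\lambda(x)_i:=\begin{cases}e^{-\lambda(i-2a)^2}\,u(x^{i-a})&\text{if }i-a\in[q],\\0&\text{otherwise.}\end{cases}
\]
Let $y$ have label $b$. From the identity $(i-2a)^2+(i-2b)^2=2(i-a-b)^2+2(a-b)^2$ we get
\[
e^{2\lambda(a-b)^2}\langle u_\lambda(x),u_\lambda(y)\rangle
=\sum_{i:\ i-a,\,i-b\in[q]}e^{-2\lambda(i-a-b)^2}\,\langle u(x^{i-a}),u(y^{i-b})\rangle .
\]
As $\lambda\to\infty$, the right hand side converges to its term $i=a+b$, which is $\langle u(x^b),u(y^a)\rangle$.

If $x$ and $y$ are independent samples, then $(x^b,y^a)$ has law $\nu\otimes\nu$. Hence with probability at least $1-\gamma/2$ the limit is nonzero and has the sign of $2W^{[q]}(x,y)-1$. By Fatou's lemma, $u_\lambda$ satisfies~\eqref{eq:dim} for $W^{[q]}$ once $\lambda$ is large enough.
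\end{proof}

\section{Proof of the lower bound}\label{sec:LB}

This section proves Theorem~\ref{th:LB}. In Section~\ref{sec:flat} we introduce a strong form of closeness to $G(k,p)$, which will serve as the induction hypothesis. Section~\ref{sec:base} provides a kernel to start from, Section~\ref{sec:step} contains the induction step, and Section~\ref{sec:conclude} chooses the parameters.

\subsection{Flat kernels}\label{sec:flat}

We identify a subgraph $H$ of the complete graph $K_k$ with its edge set. We write $V(H)$ for the set of endpoints of its edges, and $v(H)=|V(H)|$. Connected graphs and components always have at least one edge. Given a kernel $W$ and i.i.d.\ points $X_1,\dots,X_k$, put
\[
\kappa_H:=\prod_{\{i,j\}\in H}\frac{W(X_i,X_j)-p}{\sqrt{p(1-p)}} .
\]

We say that $W$ is \emph{$(k,\eps,\delta)$-flat} if there exist a measurable function $F=F(X_1,\dots,X_k)$ with values in $[0,1]$, and a nonnegative function $\psi$ on isomorphism classes of connected graphs, such that
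\begin{enumerate}[(F1)]
\item $\E F\ge1-\delta$;
\item $\left|\E[F\kappa_H]\right|\le\prod_{C}\psi(C)$ for every $H\subseteq K_k$, where $C$ runs over the components of $H$;
\item $\psi$ vanishes on trees, and $\sum_{C\subseteq K_k}\psi(C)^2\le\eps$, where $C$ runs over the connected subgraphs.
\end{enumerate}
The role of $F$ is to discard rare configurations that would otherwise dominate the second moment. Integrating out some of the arguments of $F$ shows that $W$ is also $(k',\eps,\delta)$-flat for each $k'\le k$, with the same $\psi$.

\begin{lemma}\label{lem:tv}
If $W$ is $(n,\eps,\delta)$-flat, then $\TV(G(n,p),G(n,W))\le\delta+\frac12\sqrt{e^\eps-1}$.
\end{lemma}

\begin{proof}
Let $Q$ be the law of $G(n,p)$, let $f$ be the density of $G(n,W)$ with respect to $Q$, and set
\[
\tilde f(G):=\E\left[F\,\one_{\{G(n,W)=G\}}\right]/Q(G).
\]
Then $0\le\tilde f\le f$ and $\E_Q\tilde f=\E F$. The functions $\prod_{\{i,j\}\in H}(A_{ij}-p)/\sqrt{p(1-p)}$ form an orthonormal basis of $L^2(Q)$, and the coefficients of $\tilde f$ in this basis are $\E[F\kappa_H]$. A graph is determined by its set of components, so Parseval's identity gives
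\[
\Var_Q(\tilde f)=\sum_{H\ne\emptyset}\E[F\kappa_H]^2\le\prod_{C\subseteq K_n}\left(1+\psi(C)^2\right)-1\le e^\eps-1 .
\]
It follows that
\[
\E_Q|f-1|\le\E_Q(f-\tilde f)+\E_Q|\tilde f-\E F|+(1-\E F)\le2\delta+\sqrt{e^\eps-1}.\qedhere
\]
\end{proof}

\subsection{A flat kernel in polynomial dimension}\label{sec:base}

The initial kernel is only used on $O(\log n)$ vertices, so any polynomial bound on its dimension is sufficient. Set $\ell=1$ if $p\ge1/2$, and $\ell=2\lceil9/p\rceil$ if $p<1/2$.

\begin{lemma}\label{lem:base}
For every large enough integer $L$ there is a kernel of dimension at most $L^{14\ell}+1$ which is $(L,O(L^{-2}),0)$-flat.
\end{lemma}

\begin{proof}
Let $r=L^{14}$, and let $\Omega=\Sph^{r-1}$ with the uniform measure. We first define the kernel and bound its dimension.

If $p\ge1/2$, take $W(x,y)=\one_{\{\langle x,y\rangle\ge t_{p,r}\}}$. Here $t_{p,r}\le0$, and the map $u(x)=(x,\sqrt{-t_{p,r}})$ satisfies~\eqref{eq:dim} with $\gamma=0$.

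If $p<1/2$, take $W(x,y)=\one_{\{|\langle x,y\rangle|\ge\zeta\}}$, with $\zeta$ chosen to give edge probability $p$. Chebyshev's inequality gives $\zeta^2\le1/(pr)$. Write $h=\ell/2\ge9/p$. For $r\ge h$ we have
\[
M:=\E\langle X_1,X_2\rangle^{\ell}=\prod_{i=0}^{h-1}\frac{2i+1}{r+2i}\ge\frac{h!}{(3r)^h}\ge\Bigl(\frac h{3er}\Bigr)^h\ge\zeta^{\ell}.
\]
We may therefore define $u(x)=\bigl(x^{\otimes\ell}-\E X_1^{\otimes\ell},\ \sqrt{M-\zeta^\ell}\bigr)\in\R^{r^\ell+1}$. By rotational invariance $\langle u(x),u(y)\rangle=\langle x,y\rangle^\ell-\zeta^\ell$. As $\ell$ is even, \eqref{eq:dim} again holds with $\gamma=0$.

\medskip

We turn to flatness. Write the Gram matrix of $X_1,\dots,X_L$ as $I+B$. Let $g_1$ be the joint density of $(B_{ij})_{i<j}$, and let $g_0$ be the product of its marginals. Integrating out the diagonal in the Wishart density gives, wherever $I+B$ is positive definite,
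\[
g_1(B)\propto\det(I+B)^{(r-L-1)/2},\qquad g_0(B)\propto\prod_{i<j}(1-B_{ij}^2)^{(r-3)/2};
\]
see~\cite[Section 5.1]{Muirhead}. Applying the connection rule to the entries of $B$ produces $G(L,W)$ under $g_1$, and $G(L,p)$ under $g_0$.

Let $\eta=2L\sqrt{\log(1/\rho)/r}$ and $\mathcal E=\{\max_{i<j}|B_{ij}|\le\eta\}$. The spherical cap bound $\P(|B_{12}|>\eta)\le2e^{-r\eta^2/2}$ (see~\cite[Lemma 2.2]{Ball}) shows that each density gives $\mathcal E^c$ mass at most $\beta:=L^2\rho^{2L^2}$. On $\mathcal E$ the Frobenius norm of $B$ is at most $L\eta\le1/2$. Since $\Tr B=0$, on this event
\[
\log\det(I+B)=-\sum_{i<j}B_{ij}^2+O(L^3\eta^3),\qquad
\sum_{i<j}\log(1-B_{ij}^2)=-\sum_{i<j}B_{ij}^2+O(L^2\eta^4).
\]
So there is a number $c$, not depending on $B$, such that on $\mathcal E$
\[
\log(g_1/g_0)=c+O(L^3\eta^2+rL^3\eta^3)=c+O(L^6/\sqrt r)=c+O(1/L).
\]
Both densities give $\mathcal E$ mass at least $1-\beta$, and hence $c=O(1/L)$. Thus for every graph $G$ on $[L]$,
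\[
\left|\P(G(L,W)=G)-\P(G(L,p)=G)\right|\le O(1/L)\,\P(G(L,p)=G)+\beta .
\]
Since $\P(G(L,p)=G)\ge\rho^{L^2/2}$, the likelihood ratio of the two graphs is uniformly $1+O(1/L)$. By Parseval's identity, $\sum_{H\ne\emptyset}(\E\kappa_H)^2=O(L^{-2})$.

Now take $F=1$ and $\psi(C)=|\E\kappa_C|$. Property (F1) is trivial, and (F2) holds because different components involve different points. We have $\E\,W(x,X_1)=p$ for every $x$, so integrating out a leaf shows that $\psi$ vanishes on trees. Together with the Parseval bound this gives (F3).
\end{proof}

\subsection{Splitting preserves flatness}\label{sec:step}

The next lemma is the heart of the argument. The number of vertices is multiplied by $q/32$, while $\eps$ does not change.

\begin{lemma}\label{lem:step}
Let $q\ge4$ be even, let $s\ge q^3$ be an integer, and let $0<\eps\le1$. If $W$ is $(16s,\eps,\delta)$-flat, then $W^{[q]}$ is $\left(qs/2,\ \eps,\ q^2\delta+qe^{-s/6}\right)$-flat.
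\end{lemma}

We will need the following estimate, whose proof is in Appendix~\ref{sec:cluster}. A set of connected graphs is called a \emph{cluster} if the union of its members is connected.

\begin{lemma}\label{lem:cluster}
Let $\mathcal P$ be a collection of connected subgraphs of $K_k$ with weights $w(P)\ge0$, and let $0<\alpha\le1$. Suppose that for every $x\in[k]$,
\[
\sum_{P\in\mathcal P:\ x\in V(P)}e^{v(P)}w(P)\le\alpha .
\]
Then the sum of $\prod_{P\in\mathcal S}w(P)$ over all clusters $\mathcal S\subseteq\mathcal P$ with $|\mathcal S|\ge2$ is at most $ek\alpha^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $F$ and $\psi$ witness the flatness of $W$, and put $k=qs/2$. Primes will denote objects that belong to $W^{[q]}$. Vertex $i\in[k]$ has the latent point $(\sigma_i;X_i^1,\dots,X_i^q)$, and we write $V_a=\{i:\sigma_i=a\}$.

Call a labelling of a set of vertices \emph{$m$-balanced} if it uses no label more than $m$ times. Each $|V_a|$ is binomial with mean $s/2$, so Chernoff's bound gives
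\begin{equation}\label{eq:bal}
\P(\sigma\text{ is not $s$-balanced})\le qe^{-s/6}\le\tfrac12 .
\end{equation}

\medskip\noindent\emph{Step 1: the functions $F'$ and $\psi'$.}
Fix $\sigma$. The \emph{type} of an edge $\{i,j\}$ is the unordered pair of labels $\{\sigma_i,\sigma_j\}$, where the two labels may coincide. For $a\le b$, the edges of type $\{a,b\}$ are obtained by applying $W$ to pairs of points from the family
\[
\mathcal X_{ab}:=\{X_i^b:i\in V_a\}\cup\{X_j^a:j\in V_b\}.
\]
This family has one point for each vertex of $V_a\cup V_b$. Every variable $X_i^c$ belongs to exactly one family. Given $\sigma$, the families are therefore independent, and each consists of i.i.d.\ points with law $\nu$.

If $\sigma$ is $s$-balanced, then each family has at most $2s$ points. In that case let $F_{ab}$ be the function $F$ evaluated at $\mathcal X_{ab}$, with the unused arguments integrated out. Define
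\[
F':=\one_{\{\sigma\text{ is $s$-balanced}\}}\prod_{a\le b}F_{ab}.
\]
By~\eqref{eq:bal} we have $\E F'\ge1-qe^{-s/6}-q^2\delta$, which is (F1).

For $H\subseteq K_k$, let $H_{ab}$ be the set of its edges of type $\{a,b\}$. We call the components of the graphs $H_{ab}$ the \emph{pieces} of $H$, and denote the set of all pieces by $\Pi(H,\sigma)$. The pieces partition the edges of $H$, although they may share vertices. Conditional independence and property (F2) for $W$ give
\begin{equation}\label{eq:cond}
\left|\E[F'\kappa'_H\mid\sigma]\right|\le\one_{\{\sigma\text{ is $s$-balanced}\}}\prod_{P\in\Pi(H,\sigma)}\psi(P).
\end{equation}
For a connected graph $C$, let $\mathcal B_C$ be the event that the restriction of $\sigma$ to $V(C)$ is $s$-balanced, and set
\begin{equation}\label{eq:psi}
\psi'(C):=\E\Bigl[\one_{\mathcal B_C}\prod_{P\in\Pi(C,\sigma)}\psi(P)\Bigr].
\end{equation}
This depends only on the isomorphism class of $C$. It vanishes on trees, because the pieces of a tree are trees. The indicator in~\eqref{eq:cond} is at most the product of $\one_{\mathcal B_C}$ over the components $C$ of $H$, and different components have independent labels. Averaging~\eqref{eq:cond} over $\sigma$ therefore proves (F2).

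It remains to bound the sum in (F3). Write $\psi'=\psi_1+\psi_2$, where $\psi_1(C)$ is the contribution to~\eqref{eq:psi} from labellings with a single piece, and $\psi_2(C)$ is the contribution from labellings with at least two pieces.

\medskip\noindent\emph{Step 2: a single piece.}
Let $C$ be connected and not a tree, and let $v=v(C)$. Then either $v\ge4$ or $C$ is a triangle. If all edges of $C$ have the same type, then the labels on one edge determine the labels on all of $V(C)$. This event thus has probability at most $q^{2-v}$, which is at most $q^{-v/2}$ when $v\ge4$. For a triangle the three labels must be equal, so the probability is $q^{-2}\le q^{-v/2}$. In both cases at most two labels are used, so $\mathcal B_C$ forces $v\le2s$. Hence for every connected $C$,
\[
\psi_1(C)^2\le q^{-v(C)}\,\psi(C)^2\,\one_{\{3\le v(C)\le2s\}} .
\]
The number of copies of $C$ in $K_N$ is $(N)_v/|\mathrm{Aut}(C)|$. For $v\le2s$ we have
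\[
q^{-v}(k)_v\le(s/2)^v=28^{-v}(14s)^v\le28^{-v}(16s)_v .
\]
Summing over isomorphism classes, we obtain
\begin{equation}\label{eq:one}
\sum_{C\subseteq K_k}\psi_1(C)^2\le28^{-3}\sum_{C\subseteq K_{16s}}\psi(C)^2\le28^{-3}\eps .
\end{equation}

\medskip\noindent\emph{Step 3: several pieces.}
Let $\mathcal B$ be the event that $\sigma$ is $2s$-balanced on all of $[k]$. The labels outside $V(C)$ are independent of those inside, and by~\eqref{eq:bal} they are $s$-balanced with probability at least $1/2$. If they are, and if $\mathcal B_C$ holds, then $\mathcal B$ holds. Using Jensen's inequality and then this observation,
\begin{align}
\psi_2(C)^2&\le\E\Bigl[\one_{\mathcal B_C}\one_{\{|\Pi(C,\sigma)|\ge2\}}\prod_{P\in\Pi(C,\sigma)}\psi(P)^2\Bigr]\notag\\
&\le2\,\E\Bigl[\one_{\mathcal B}\,\one_{\{|\Pi(C,\sigma)|\ge2\}}\prod_{P\in\Pi(C,\sigma)}\psi(P)^2\Bigr].\label{eq:jensen}
\end{align}

Fix a $2s$-balanced $\sigma$. Let $\mathcal P$ be the collection of connected subgraphs of $K_k$ whose edges all have the same type, with weights $w(P)=\psi(P)^2$. Consider a vertex $x$ with label $a$. A member of $\mathcal P$ that contains $x$ lies inside one of the $q$ sets $V_a\cup V_b$, and each of these has at most $4s$ vertices. By the symmetry among the vertices of $K_{4s}$,
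\begin{align*}
\sum_{P\in\mathcal P:\ x\in V(P)}e^{v(P)}\psi(P)^2
&\le q\sum_{P\subseteq K_{4s}}\frac{v(P)}{4s}\,e^{v(P)}\psi(P)^2\\
&\le\frac q{4s}\sum_{P\subseteq K_{4s}}4^{v(P)}\psi(P)^2
\le\frac q{4s}\sum_{P\subseteq K_{16s}}\psi(P)^2\le\frac{q\eps}{4s}=:\alpha .
\end{align*}
The second inequality uses $v\le e^{v/e}\le(4/e)^v$, and the third uses $4^v(4s)_v\le(16s)_v$. Note that $\alpha\le1$.

The map $C\mapsto\Pi(C,\sigma)$ is an injection from connected subgraphs of $K_k$ to clusters in $\mathcal P$. We may thus sum~\eqref{eq:jensen} over $C$ and apply Lemma~\ref{lem:cluster} inside the expectation. Since $q^3\le s$ and $\eps\le1$, this yields
\begin{equation}\label{eq:many}
\sum_{C\subseteq K_k}\psi_2(C)^2\le2ek\alpha^2=\frac e{16}\cdot\frac{q^3\eps^2}s\le\frac e{16}\,\eps .
\end{equation}
Combining~\eqref{eq:one} and~\eqref{eq:many} gives $\sum_{C\subseteq K_k}\psi'(C)^2\le2\left(28^{-3}+e/16\right)\eps\le\eps$, as required for (F3).
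\end{proof}

\subsection{Concluding the proof}\label{sec:conclude}

Let $n$ be large and put $s_0=\lceil36\log n\rceil$. Let $W_0$ be the kernel of Lemma~\ref{lem:base} with $L=16s_0$. It is $(16s_0,\eps,0)$-flat for some $0<\eps\le1$ with $\eps=O(\log^{-2}n)$. As long as $s_{j-1}<n$, define
\[
b_j:=\min\left\{\lceil s_{j-1}^{1/4}\rceil,\ \lceil n/s_{j-1}\rceil\right\},\qquad
q_j:=32b_j,\qquad s_j:=b_js_{j-1},\qquad W_j:=W_{j-1}^{[q_j]} .
\]
Let $m$ be the first index with $s_m\ge n$, and note that $s_m\le2n$. For $1\le j<m$ we have $s_j\ge s_{j-1}^{5/4}$, so $(5/4)^{m-1}\le\log s_{m-1}\le\log n$. Since $\log64/\log(5/4)<18.7$, it follows that
\begin{equation}\label{eq:levels}
64^m=O\left((\log n)^{18.7}\right).
\end{equation}

We first bound the dimension. Each splitting multiplies it by less than $2q_j=64b_j$. By Lemmas~\ref{lem:dim} and~\ref{lem:base}, the kernel $W_m$ has dimension at most
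\[
64^m\,\frac{s_m}{s_0}\left((16s_0)^{14\ell}+1\right)=O\left(n(\log n)^{14\ell+17.7}\right).
\]
Set $C_p=14\ell+18$, which equals $32$ for $p\ge1/2$. For large $n$ and $d\ge n(\log n)^{C_p}$, the kernel $W_m$ then has dimension at most $d-1$.

\medskip

Next we bound the distance to $G(n,p)$. Since $s_0\to\infty$, for large $n$ we have $q_j^3\le s_{j-1}$ for every $j$. Also $q_js_{j-1}/2=16s_j$. Lemma~\ref{lem:step} shows by induction that $W_j$ is $(16s_j,\eps,\delta_j)$-flat, where $\delta_0=0$ and $\delta_j\le q_j^2(\delta_{j-1}+n^{-6})$. By~\eqref{eq:levels} we have $q_1\cdots q_m=32^ms_m/s_0\le n^2$, and so $\delta_m\le mn^4n^{-6}\le1/n$. Lemma~\ref{lem:tv} now gives
\begin{equation}\label{eq:final}
\TV\left(G(n,p),G(n,W_m)\right)=O(1/\log n).
\end{equation}

Finally we move to the sphere. Take a map $u$ into $\R^{d-1}$ that satisfies~\eqref{eq:dim} for $W_m$ with $\gamma=n^{-3}$. Let $\hat u=u/\|u\|$, with an arbitrary fixed unit vector as the value where $u=0$. Given $t\in[0,1)$, put
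\[
z(x):=\left(\sqrt{1-t}\;\hat u(x),\ \sqrt t\right)\in\Sph^{d-1},
\]
and let $\mu$ be the law of $z(X_1)$. We have $\langle z(x),z(y)\rangle\ge t$ if and only if $\langle\hat u(x),\hat u(y)\rangle\ge0$. By a union bound over pairs, the graphs $G(n,\mu,t)$ and $G(n,W_m)$ built from the same points coincide with probability at least $1-1/n$. Together with~\eqref{eq:final}, this proves Theorem~\ref{th:LB}.\qed

\medskip

On the event just used, no inner product is equal to $t$. A sufficiently small independent perturbation of each point therefore changes the graph with probability at most $2/n$. Thus the measure in Theorem~\ref{th:LB} can also be taken to have a smooth and strictly positive density, by applying the heat flow on the sphere for a short time.

\section{Proof of Theorem~\ref{th:count}}\label{sec:count}

Warren's theorem~\cite{Warren} states that $N$ real polynomials of degree at most $2$ in $v\le N$ variables realize at most $(8eN/v)^v$ sign patterns in $\{-,+\}^N$. We apply it to the $N=\binom n2$ polynomials $\langle x_i,x_j\rangle-t$ in the $v=nd+1$ variables $x_1,\dots,x_n,t$. Every graph in $\mathcal G_{n,d}$ corresponds to such a pattern, because lowering $t$ slightly removes all ties without changing the graph.

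Let $0<c<1/3$ and $d\le cn$. For large $n$ we have $v\le3cN$. Warren's bound is increasing in $v$ for $v\le N$, and every graph has probability at most $(1-\rho)^N\le e^{-\rho N}$ under $G(n,p)$. Therefore
\[
\P\left(G(n,p)\in\mathcal G_{n,d}\right)\le\exp\Bigl(N\Bigl(3c\log\frac{8e}{3c}-\rho\Bigr)\Bigr).
\]
If $c$ is small enough in terms of $p$, this is at most $e^{-\rho N/2}\le e^{-cn^2}$, which proves the theorem. Since $G(n,\mu,t)$ always belongs to $\mathcal G_{n,d}$, testing for membership in this set proves Theorem~\ref{th:main}(b).\qed

\section{Proof of Theorem~\ref{th:c4}}\label{sec:c4}

Fix $\mu$ and $t$, and let $U(x,y)=\one_{\{\langle x,y\rangle\ge t\}}-p$. Let $T$ be the integral operator on $L^2(\mu)$ with kernel $U$, and set
\[
Y:=U(X_1,X_2)U(X_2,X_3)U(X_3,X_4)U(X_4,X_1),\qquad\theta:=\E Y=\Tr(T^4).
\]
Thus $\theta$ is the mean of $\tau_4(G(n,\mu,t))$.

\subsection{A lower bound for the mean}

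We use the following theorem of Forster~\cite{Forster}. Suppose that $a_1,\dots,a_N\in\R^r$, where $N\ge r$, and that every $r$ of these vectors are linearly independent. Then there is an invertible matrix $S$ such that the unit vectors $\hat a_i=Sa_i/\|Sa_i\|$ satisfy $\sum_i\hat a_i\hat a_i^{\top}=(N/r)I$.

\begin{lemma}\label{lem:c4}
For every $\mu$ on $\Sph^{d-1}$ and every $t$, we have $\theta\ge\rho^4(d+1)^{-3}$.
\end{lemma}

\begin{proof}
We follow Forster's argument, with the Schatten $4$-norm in place of the operator norm. Let $r=d+1$, sample $N\ge r$ points from $\mu$, and let $U_N=(U(X_i,X_j))_{i,j\le N}$. Put $a_i=(X_i,1)$ and $b_j=(X_j,-t')$, with $t'$ slightly below $t$. Then each $\langle a_i,b_j\rangle$ is nonzero and has the sign of $U(X_i,X_j)$. This remains true after a small perturbation that puts the $a_i$ in general position.

Apply Forster's theorem, let $\hat b_j$ be the unit vector in the direction of $(S^{-1})^{\top}b_j$, and set $M_{ij}=\langle\hat a_i,\hat b_j\rangle$. The matrix $M$ has the same signs as $U_N$, rank at most $r$, entries in $[-1,1]$, and $\sum_{i,j}M_{ij}^2=N^2/r$. Every entry of $U_N$ has absolute value at least $\rho$. By H\"older's inequality for Schatten norms,
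\[
\frac{\rho N^2}r\le\sum_{i,j}(U_N)_{ij}M_{ij}\le\|U_N\|_{S_4}\|M\|_{S_{4/3}}\le\|U_N\|_{S_4}\,r^{1/4}\,\frac N{\sqrt r}.
\]
Hence $N^{-4}\Tr(U_N^4)\ge\rho^4r^{-3}$. The expectation of the left hand side is $\theta+O(1/N)$, and the lemma follows on letting $N\to\infty$.
\end{proof}

\subsection{The variance}

Under $G(n,p)$, the signed products along distinct four-cycles are centered and uncorrelated. So $\tau_4$ has mean zero and variance $O(n^{-4})$. By Chebyshev's inequality, the test rejects with probability $O(d^6/n^4)$, which tends to zero.

Under $G(n,\mu,t)$, a fraction $O(n^{-j})$ of the pairs of quadruples share exactly $j$ vertices. Disjoint quadruples are independent. For $j\ge1$, conditioning on the shared points and applying the Cauchy--Schwarz inequality bounds the covariance of such a pair by
\[
\xi_j:=\max_{J\subseteq[4],\ |J|=j}\E\left[\E[Y\mid X_i,\ i\in J]^2\right].
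\]
Clearly $\xi_4\le1$. Let $U_2$ be the kernel of $T^2$. Then $|\E[Y\mid X_1,X_2,X_3]|\le|U_2(X_1,X_3)|$, and so $\xi_2\le\xi_3\le\E\,U_2(X_1,X_3)^2=\theta$. Finally, $\E[Y\mid X_1]=\|T\,U(X_1,\cdot)\|_{L^2(\mu)}^2$ has mean $\theta$ and lies between $0$ and $\|T\|_{\mathrm{op}}^2\le\theta^{1/2}$, so $\xi_1\le\theta^{3/2}$. Altogether,
\[
\frac{\Var\left(\tau_4(G(n,\mu,t))\right)}{\theta^2}=O\Bigl(\frac1{n\theta^{1/2}}+\frac1{n^2\theta}+\frac1{n^4\theta^2}\Bigr).
\]
By Lemma~\ref{lem:c4}, the rejection threshold is at most $\theta/2$, and $n^2\theta\to\infty$ uniformly in $\mu$ and $t$. Chebyshev's inequality completes the proof.\qed

\appendix

\section{The cluster estimate in the proof of the lower bound}\label{sec:cluster}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Put $\tilde w=w/\alpha$, and let the weight of a set of graphs be the product of the weights of its members. For $x\in[k]$ and $j\ge0$, let $\mathcal F_j(x)$ consist of the empty set and of all clusters in $\mathcal P$ that have at most $j$ members and cover $x$. Let $N_j(x)$ be the total $\tilde w$-weight of $\mathcal F_j(x)$. We show by induction on $j$ that $N_j(x)\le e$ for all $x$. The base case is $N_0(x)=1$.

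Take a nonempty $\mathcal S\in\mathcal F_j(x)$, and remove the members that contain $x$. What remains splits into vertex-disjoint clusters, each with at most $j-1$ members. Each of these clusters covers some vertex $y$ of some removed member $P$, and we assign it to one such pair $(P,y)$ by a fixed rule. No pair receives two clusters, since the clusters are vertex-disjoint.

In this way $\mathcal S$ is encoded by a set of graphs $P$ that contain $x$, together with an element of $\mathcal F_{j-1}(y)$ for each such $P$ and each $y\in V(P)$. The encoding is injective and preserves weight. Hence
\[
N_j(x)\le\prod_{P:\ x\in V(P)}\Bigl(1+\tilde w(P)\prod_{y\in V(P)}N_{j-1}(y)\Bigr)
\le\exp\Bigl(\sum_{P:\ x\in V(P)}\tilde w(P)\,e^{v(P)}\Bigr)\le e .
\]

Summing over $x$ shows that the total $\tilde w$-weight of all clusters is at most $ek$. Since $\alpha\le1$, the $w$-weight of a cluster with at least two members is at most $\alpha^2$ times its $\tilde w$-weight. This gives the claimed bound.
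\end{proof}

\end{document}
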